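\documentclass[a4paper,preprint]{revtex4}

\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\tow}{\operatorname{tow}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Convergence of Kikuchi's natural iteration with hard
constraints is undecidable in four or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the natural iteration method for the hypercube approximation
of the cluster variation method, where a condition due to Pretti
guarantees a decreasing free energy in dimension $d\le3$. We consider
translation invariant models with hard constraints and an arbitrary
finite number of states per site, and the exact iteration started
from the uniform distribution. For every $d\ge4$ we prove that no
algorithm can decide, given the model, whether the iteration
converges. For $d=3$ we prove that, even among convergent instances,
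no tower of exponentials of fixed height in the size of the model
bounds the number of iterations needed to approach the limit, or the
time needed to approximate that limit by any algorithm.
\end{abstract}

\maketitle

\section{Introduction}

The cluster variation method (CVM) replaces the free energy of a
lattice system by a functional of the probability distributions of
small clusters~\cite{Kikuchi1951,An1988,Pelizzola2005}. The classical
way to minimize this non convex functional is Kikuchi's natural
iteration method (NIM)~\cite{Kikuchi1974}. Kikuchi showed that it
lowers the free energy in the Bethe approximation.
Pretti~\cite{Pretti2005} extended this result to all approximations
whose entropy coefficients satisfy an allocation condition, and
identified the NIM as one of the double loop algorithms used in
statistical inference~\cite{Yuille2002,Heskes2003}. For the hypercube
approximation in $d$ dimensions his condition holds when $d\le3$. In
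$d=4$ he observed oscillations, and he conjectured that the condition
is also necessary.

A user of the method is left with two questions. When the condition
fails, can one tell from the Hamiltonian whether the iteration will
converge? When it holds, how long may one have to wait?

In this article we answer both questions for the hypercube
approximation with $d\ge3$. Our models are translation invariant,
have hard constraints (forbidden cluster configurations), and may
have any finite number of states per site. The iteration is exact and
starts from the uniform distribution. For $d\ge4$ we show that
convergence is undecidable, so that there can be no effective
necessary and sufficient criterion in terms of the Hamiltonian. For
$d=3$ we show that the iteration can rest on a plateau for a non
elementary number of steps before moving to a state of lower free
energy, and that predicting its limit takes non elementary time. Here
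``elementary'' means bounded by a tower of exponentials of fixed
height.

The closest results known to us concern other algorithms. Bregman
proximal methods can stall near the boundary of their
domain~\cite{Chen2024}, regularized learning in potential games
admits exponential and doubly exponential lower
bounds~\cite{Anagnostides2026}, and online gradient descent can
perform polynomial space computations~\cite{Chatziafratis2019}.
Turing machines can be simulated by piecewise linear
maps~\cite{Moore1990,Koiran1994} and by replicator dynamics in
general games~\cite{Andrade2023}. The additional difficulty for the
NIM is that all couplings come from one free energy. As a result, a
rare configuration feels the more probable ones but hardly acts back
on them, which obstructs feedback.

The dimension enters as follows. In $d=4$, the probability of a
feature that can be recognized on squares, but not on edges, is
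raised to the power $4-6=-2$ at each iteration. This negative
exponent provides a clock, which we use to exchange the roles of
``rare'' and ``probable'' at every step. In $d=3$ we work without
feedback, and compute with waiting times.

After fixing the notation in Sec.~II, we reduce the NIM to an
explicit iteration in Sec.~III, and to a piecewise linear one in
Sec.~IV. The two theorems are proved in Secs.~V and~VI.

\section{The CVM free energy and the natural iteration}

The basic cluster is $\gamma=\{0,1\}^d$. A \emph{model} consists of a
finite set $\Sigma$ of site states and a function
$h:\Sigma^\gamma\to\mathbb Z\cup\{+\infty\}$, whose translates add up
to the Hamiltonian on $\mathbb Z^d$. Its size is the length of the
table of $h$. Configurations of finite energy are called
\emph{allowed}. Logarithms are in base 2, so that Boltzmann weights
are $2^{-h}$.

A distribution $p$ on $\Sigma^\gamma$ is \emph{compatible} if
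opposite facets (faces of codimension 1) of $\gamma$ have equal
marginals. Following Ref.~\cite{Pretti2005}, let
\begin{equation}
 \bar F[p,p']=\sum_x p'(x)\Big[h(x)+\log p'(x)
 +\sum_{\alpha} b_\alpha\log p(x_\alpha)\Big],
 \label{eq:fbar}
\end{equation}
where $\alpha$ runs over the proper faces of $\gamma$, and
$b_\alpha=(-1/2)^k$ for a face of codimension $k$. The CVM free
energy per site is $F[p]=\bar F[p,p]$. The NIM sends $p$ to the
minimizer $\hat p$ of $\bar F[p,\cdot\,]$ among compatible
distributions on allowed configurations. This minimizer is unique by
strict convexity. In our models every allowed configuration has
positive probability at every step, so the iteration is well defined.

We denote by $p_0$ the result of one step from the uniform
distribution on $\Sigma^\gamma$, and set $p_{t+1}=\hat p_t$. A hat
always denotes the value at the next step, and $a_+=\max(a,0)$.

\section{An equivalent iteration}

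Let $W$ be a finite set, whose elements we call \emph{words}. For a
partition $P$ of $W$, let $P(i)$ be the block containing $i$. Given
integers $\eta_i$ and rational exponents $\kappa_P$, consider the
following iteration on positive distributions $\pi$ on $W$:
\begin{equation}
 \hat\pi_i\ \propto\ 2^{-\eta_i}\Phi_i(\pi),\qquad
 \Phi_i(\pi)=\pi_i\prod_P
 \left[\frac{\pi_i}{\pi(P(i))}\right]^{\kappa_P}.
 \label{eq:word}
\end{equation}
We realize it by letting each face of the lattice know a prescribed
part of a global word. The tool is secret sharing~\cite{Ito1987},
which was used in a similar way to prescribe relative entropies in
Ref.~\cite{Ibinson2007}.

\medskip
\noindent{\bf Lemma 1:} Assume either that $d=3$ and
$\sum_P|\kappa_P|\le1/2$, or that $d\ge4$, two exponents equal $-1$,
and the moduli of the others add up to at most $1/2$. Let $\pi(t)$ be
an orbit of Eq.~\eqref{eq:word} such that all ratios
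$\pi_i(0)/\pi_j(0)$ are powers of 2. Then one can construct, in
elementary time, a model and compatible distributions $p^i$, $i\in W$,
with disjoint supports, such that
\[
 p_t=\sum_i\pi_i(t)\,p^i\qquad\text{for all }t\ge0,
\]
and $F[p^i]-\eta_i$ does not depend on $i$.

\medskip
\noindent{\bf Proof:} \emph{Partitions.} Label the sites of
$\mathbb Z^d$ by their first coordinate modulo $L$, up to a common
shift. A face is an elementary lattice cube of dimension less than
$d$. Its \emph{type} $\tau$ consists of its set of directions and the
label $l\in\{0,\dots,L-1\}$ of its lowest vertex. There are
$L\binom dk$ types of codimension $k(\tau)=k$. We attach a partition
$P_\tau$ to each type, so that the partition of a face refines those
of its subfaces, and
\begin{equation}
 \log\Phi_i(\pi)=-\frac1L\sum_\tau(-1)^{k(\tau)}\log\pi(P_\tau(i)).
 \label{eq:types}
\end{equation}

Let $\theta=2/3$ if $d=3$, and $\theta=2/(d-1)$ otherwise. Give the
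partition into singletons to all facets, and to the types of
codimension 2 with $l<\theta L$. Call \emph{free} the other types of
codimension 2, and the types of codimension 3 with $1\le l<\theta L$.
Give the one-block partition, which contributes nothing to
Eq.~\eqref{eq:types}, to all remaining types. A face with label $l$
lies only in faces with label $l$ or $l-1$, so the refinement
property holds for any choice on the free types.

The fixed types produce $\pi_i$ to the power $d-\theta\binom d2$,
which is 1 for $d=3$ and 0 for $d\ge4$. A free type supplies an
exponent $+1/L$ (codimension 3) or $-1/L$ (codimension 2) to a
partition of our choice. For $d=3$ we still need positive and
negative exponents of total modulus at most $1/2$ each, and the
supplies are $2/3-1/L$ and 1. For $d\ge4$ the two exponents $-1$ turn
$\pi_i$ into $\pi_i^{-1}\pi(P_1(i))\pi(P_2(i))$. Hence we need at
most $5/2$ and $3/2$, and the supplies are
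$d(d-2)/3-\binom d3/L$ and $\binom d2-d\ge2$. Thus
Eq.~\eqref{eq:types} can be met when $L$ is a large multiple of all
denominators. Unused free types get the one-block partition.

\emph{The model.} Choose positive integers $m_i$, all powers of 2,
with $2^{-\eta_i}m_i\propto\pi_i(0)$, and let $q=\sum_im_i$. The
state of a site consists of a label and of one residue modulo $q$,
called a share, for each face containing the site. The \emph{value}
of a face is the sum of the shares that its vertices hold for it.

Call a facet \emph{transverse} if it is orthogonal to the first axis.
For such facets let the sets $K_\alpha(i)\subset\mathbb Z_q$ form a
fixed partition of $\mathbb Z_q$ with sizes $m_i$. For any other face
$\alpha$, of type $\tau$, let $K_\alpha(i)$ consist of one residue
that names the block $P_\tau(i)$. A configuration of $\gamma$ is
allowed, with word $i$, if its labels are $l$ and $l+1$ on the two
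transverse facets, for some $l$, and the value of every proper face
$\alpha$ lies in $K_\alpha(i)$. We give it the energy
$\eta_i+\log m_i$. The number of such configurations, for given $l$
and $i$, is a constant times $m_i^2$.

\emph{Marginals.} Fix $i$. Choose the shift of the labels uniformly
and, independently for each face of the lattice, choose its shares
uniformly subject to their sum being in $K_\alpha(i)$. This random
configuration is translation invariant, so its law $p^i$ on $\gamma$
is compatible. Any proper subset of the shares of a face is uniformly
distributed. Hence a set of sites sees only the constraints of the
faces that it contains entirely. In particular, $p^i$ is uniform on
the allowed configurations with word $i$.

Let $x$ be allowed with word $i$, and let $\alpha$ have type $\tau$
in $x$. Then $p^j(x_\alpha)=0$ unless $j\in P_\tau(i)$. If
$j\in P_\tau(i)$, the refinement property shows that $i$ and $j$
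impose the same constraints inside $\alpha$. For
$p=\sum_j\pi_jp^j$ we conclude that $p(x_\alpha)$ equals
$\pi(P_\tau(i))$ times a constant depending only on the dimension of
$\alpha$, with a further factor $1/m_i$ if $\alpha$ is a transverse
facet.

\emph{One iteration.} Let $p'$ be compatible and supported on allowed
configurations. Each transverse facet determines $l$ and $i$, so
compatibility along the first axis forces their joint law to be
$\pi'_i/L$, for some distribution $\pi'$. Given $\pi'$, the entropy
of $p'$ is maximal exactly at $p'=\sum_i\pi'_ip^i$, and the other
terms of Eq.~\eqref{eq:fbar} are fixed. As $l$ varies, each type of
codimension $k$ occurs $2^k$ times among the faces of $\gamma$. Using
Eq.~\eqref{eq:types}, we obtain at this $p'$
\[
 \bar F[p,p']=\text{const}+\sum_i\pi'_i
 \big[\eta_i+\log\pi'_i-\log\Phi_i(\pi)\big].
\]
Indeed the energy, the entropy and the transverse facets contribute
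$\log m_i$, $-2\log m_i$ and $\log m_i$, which cancel. Minimization
over $\pi'$ gives Eq.~\eqref{eq:word}. Taking $\pi=\pi'$ concentrated
on one word gives the claim about $F[p^i]$. In the step from the
uniform distribution the subcluster terms are constant, and the same
computation gives $\pi'_i\propto2^{-\eta_i}m_i$, that is,
$\pi'=\pi(0)$.~$\blacksquare$

\section{Depths and contacts}

Fix a background word $0$, and define the \emph{depth} of word $i$ as
$u_i=\log(\pi_0/\pi_i)$. All $\eta_i$ will vanish, except for one
word $w$ with $\eta_w=-G$. Suppose that every word sharing a block
with $0$, in a partition with nonzero exponent, has depth at least
$-2$. Then Eq.~\eqref{eq:word} gives
\begin{equation}
 \hat u_i=u_i+\eta_i+\sum_P\kappa_P
 \Big(u_i-\min_{j\in P(i)}u_j\Big)+O(1),
 \label{eq:trop}
\end{equation}
with an error of at most $5(2+\log|W|)$ under the hypotheses of
Lemma~1. We use nothing about the errors except this bound. Constants
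in $O(\cdot)$ are effective. They may depend on the machine being
simulated and on the exponents, but not on time, on $G$, or on the
large amplitudes used as initial data. We take these amplitudes
divisible by all relevant denominators, so that initial depths are
integers.

A \emph{contact} of strength $k$ on a set $S$ of at least two words
adds
\begin{equation}
 k\Big(u_i-\max_{j\in S\setminus\{i\}}u_j\Big)_+
 \label{eq:contact}
\end{equation}
to $\hat u_i$ for each $i\in S$. It thus acts only on the deepest
member of $S$. To realize it, for every $T\subseteq S$ with
$|T|\ge2$, add $(-1)^{|T|}k$ to the exponent of the partition whose
only nonsingleton block is $T$. Inclusion--exclusion for the maximum
gives
\[
 \sum_{i\in T\subseteq S}(-1)^{|T|}\Big(u_i-\min_{j\in T}u_j\Big)
 =u_i-\max_{j\in S\setminus\{i\}}\min(u_i,u_j),
\]
which is Eq.~\eqref{eq:contact}. In particular, pair contacts with
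$0$ and with other shallower words can add to $\hat u_i$ any linear
combination of $u_i$ and of their depths, without acting on them.

We use a small parameter $\delta$, the inverse of an integer. All
contacts will be \emph{weak}, meaning that their strength is at most
$\delta$ times a constant independent of $\delta$. The numbers of
words and contacts will not depend on $\delta$. The bound $1/2$ in
Lemma~1 therefore holds when $\delta$ is small.

Both constructions contain a \emph{carrier} word $r$, of depth $R$,
in contact with $0$ with strength $\delta$. No other contact will act
on it, so that
\[
 \hat R=\mu R+O(1),\qquad R(t)=[R(0)+O(1)]\,\mu^t,\qquad\mu=1+\delta .
\]
The computation takes place at depths of order $R$, where it is
invisible. The next lemma makes its outcome macroscopic.

\medskip
\noindent{\bf Lemma 2:} Consider a set of words containing $r$,
called the core, and a linear combination $z$ of their depths with
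rational coefficients independent of $\delta$. Suppose that
$R\le u_j\le3R/2$ on the core and $|z|\le R$ at all times, whatever
the errors in Eq.~\eqref{eq:trop}. One can add three words $1,2,w$
with weak contacts, and choose constants $G\ge1$ and $K$, so that the
following holds for large $R(0)$. The word $w$ has no contact with
$0$, the equations of the core are unchanged, $u_1,u_2\ge R$, and:
\begin{itemize}
\item[(a)] if $z(t)\ge K$ for all $t<T$, then $u_w(t)\ge R(t)$ for
all $t\le T$;
\item[(b)] if $z(t)\le0$ for all large $t$, then $u_w\to-\infty$.
\end{itemize}

\noindent{\bf Proof:} Write $u_1=2R+y_1$, $u_2=4R+y_2$ and
$u_w=4R+y_w$. Put contacts of strength $2\delta$ on $\{1,w\}$ and
$-2\delta$ on $\{2,w\}$. Pair contacts of $1$ and $2$ with $0$ and
with the core then give
\begin{align*}
 \hat y_1&=(1-9\delta)y_1+2\delta(u_1-u_w)_++O(1),\\
 \hat y_2&=(1-9\delta)y_2+9\delta z-2\delta(u_2-u_w)_++O(1),\\
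 \hat u_w&=u_w-G+2\delta\,[\min(u_w,u_2)-\min(u_w,u_1)]+O(1),
\end{align*}
as long as $1$ and $2$ are deeper than the core. Take $G$ much larger
than all the $O(1)$ terms in this proof, let $K=2G/\delta$, and start
from $y_1=0$, $y_2=y_w=G/\delta$.

We first show by induction that $y_1\ge-O(1)$, $y_2\ge-2R$ and
$u_w\ge-R$. The first bound follows from the first equation. For the
second, $(u_2-u_w)_+\le5R+y_2$, whence
\[
 \hat y_2\ge(1-11\delta)y_2-19\delta R-O(1)
 \ge-2R+3\delta R-O(1)\ge-2\hat R .
\]
For the third, the square bracket can be negative only if
$u_w>u_2>0$, and then it is at least $-u_w$. Thus
$\hat u_w\ge\min(u_w,0)-G-O(1)\ge-\hat R$. The words $1$ and $2$
therefore remain deeper than the core, and never act on it.

For (a), as long as $y_2,y_w\ge G/\delta$ we have $y_1=O(1)$ and
\[
 \hat y_w=y_w+2\delta\min(y_w,y_2)-G+O(1)\ge G/\delta .
\]
Moreover the right hand side of the equation for $\hat y_2$ is
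nondecreasing in $y_2$, $y_w$ and $z$. So $z\ge K$ gives
$\hat y_2\ge G/\delta+9G-O(1)\ge G/\delta$, and (a) follows by
induction.

For (b), eventually $y_2\le O(1)$. The square bracket is then at most
$\min(u_w,4R)-\min(u_w,2R)+O(1)$. Consequently
\begin{align*}
 \hat y_w&\le y_w-1 &&\text{if } y_w\ge0,\\
 \hat y_w&\le(1+2\delta)y_w-1 &&\text{if } -2R\le y_w\le0,\\
 \hat u_w&\le u_w-1 &&\text{if } u_w\le2R .
\end{align*}
Since $1+2\delta>\mu$, the third case is reached in finite time. It
is never left, because $R$ increases.~$\blacksquare$

\section{Undecidability of the convergence}

A two-counter machine is a finite program that can increment,
decrement and test for zero two nonnegative integers, both initially
zero. It is undecidable whether such a machine
halts~\cite{Minsky1967}.

\medskip
\noindent{\bf Theorem 1 (undecidability):} Fix $d\ge4$. From any
two-counter machine $M$ one can compute a model, in the sense of
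Sec.~II, with the following property. If $M$ halts, then $p_t$
converges. Otherwise $p_{2t}$ and $p_{2t+1}$ converge to different
limits. Hence no algorithm decides from the model whether the NIM,
started from the uniform distribution, converges.

\medskip
Since contacts are weak, we need a simulation of $M$ by small steps.
We use two registers that are updated in turn, a device due to
Branicky~\cite{Branicky1995}, and let the turns grow longer so that
the errors are summable.

\medskip
\noindent{\bf Lemma 3:} From $M$ one can compute $v_0\in\mathbb Z^8$
and a bounded map $f:\mathbb R^8\to\mathbb R^8$, each component of
which is a difference of two maxima of rational affine functions,
with the following property. Let $0<\epsilon\le1$ and
\[
 v_{k+1}=v_k+\epsilon f(v_k)+e_k,\qquad
 \sum_k\|e_k\|_\infty\le\epsilon/100 .
\]
If $M$ does not halt, the first coordinate of $v_k$ is at least $3/4$
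for all $k$. If $M$ halts, it is at most $1/4$ for all large $k$.

\medskip
\noindent{\bf Proof:} Differences of maxima of affine functions are
closed under linear combinations, $\max$ and $\min$, and we use only
these operations.

A configuration of $M$ is a point $\xi\in\mathbb Z^3$, made of the
instruction number and the counters. Number the halting instruction
$0$ and the others from $1$. One step of $M$ is
$\xi\mapsto\xi+\Delta(\xi)$, with $\Delta=0$ after halting. The
increment depends on finitely many cases, namely on the instruction
and on which counters vanish. Replace the indicator of each case by a
minimum of three piecewise linear cutoffs. This extends $\Delta$ to a
bounded map on $\mathbb R^3$ which is constant within sup distance
$1/4$ of each configuration.

Let $\cl(E,a)=\max(-a,\min(a,E))$, applied coordinatewise, and
$s(X)=\cl(X,1)$. For $v=(\xi,\zeta,X,Y)$ define
\begin{align*}
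 f_\xi&=\cl\big(\zeta-\xi,\ s(-X)_+\big), &
 f_X&=s(X)+2s(Y),\\
 f_\zeta&=\cl\big(\xi+\Delta(\xi)-\zeta,\ s(X)_+\big), &
 f_Y&=s(Y)-2s(X).
\end{align*}
Start with $\xi=\zeta$ equal to the initial configuration, and with
$(X,Y)=(0,\rho)$ for a large integer $\rho$.

The pair $(X,Y)$ spirals outwards. Suppose that $0\le X\le4$ and that
$Y=\rho'$ is large. Within $O(1)/\epsilon$ steps we have $X\ge1$. The
velocity is then $(3,-1)$ until $Y<1$. Within $O(1)/\epsilon$ further
steps $Y$ enters $[-4,0]$, with $X=3\rho'+O(1)\ge2\rho'$. Up to that
step $X\ge0$ and $Y>0$. The constants here are absolute, and the
field commutes with quarter turns, so the argument repeats. Time thus
splits into consecutive intervals $I_0,I_1,\dots$, with $X\ge0$ on
the even ones and $X\le0$ on the odd ones. The interval $I_n$
contains at least $2^n\rho/(2\epsilon)$ steps with $|X|\ge1$.

Let $\epsilon_n$ be the sum of $\|e_k\|_\infty$ over $I_n$, and let
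$D=1+\sup\|\Delta\|_\infty$. On an even interval $\xi$ moves only by
the errors. Assume that it starts within $1/8$ of a configuration, so
that $\Delta(\xi)$ stays constant, and put
$E=\xi+\Delta(\xi)-\zeta$. On an odd interval $\zeta$ moves only by
the errors, and we put $E=\zeta-\xi$. In both cases, apart from the
errors, each coordinate of $E$ evolves by
$E\mapsto E-\epsilon\cl(E,|s(X)|)$. This map is 1-Lipschitz, and
moves $E$ towards zero without overshooting. If $|X|\ge1$ and
$|E|\le D$, it multiplies $|E|$ by at most $1-\epsilon/D$. So, if
$\|E\|_\infty\le D$ at the start of $I_n$, at its end we have
\[
 \|E\|_\infty\le D\exp\big(-2^n\rho/(2D)\big)+2\epsilon_n .
\]
For large $\rho$ this is less than 1, which gives the bound $D$ at
the start of the next interval.

Let $d_n$ be the distance, at the start of $I_n$, between the resting
register and the configuration reached by $M$ after
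$\lceil n/2\rceil$ steps. Then $d_0=0$ and
$d_{n+1}\le d_n+3\epsilon_n+D\exp(-2^n\rho/(2D))$. For large $\rho$
we get $d_n\le1/8$ for all $n$, which justifies the assumption above.
Finally, since $E$ does not overshoot, the first coordinate of $\xi$
stays within $1/4$ of the segment joining the two instruction numbers
involved in the current step of $M$.~$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem 1:} Write
$f_i=\max_{j\in T_i}\ell_j-\max_{j\in T'_i}\ell_j$, with affine
functions $\ell_j$, $j\in H$. The core consists of the carrier $r$, a
clock $c$, two gates $g_\pm$, the set $H$, and a set $V$ containing
one word for each coordinate of $v$ and two reference words
$\circ,\bullet$. Outside the core we add a twin $\bar0$ of the
background word, with initial depth 1.

The two partitions with exponent $-1$ both have the block
$\{0,\bar0\}$. Their only other nonsingleton blocks are $\{r,c\}$ and
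$\{r,c,g_+,g_-\}\cup H$, respectively. While $r$ is the shallowest
word of the core, these partitions alone give, up to $O(1)$,
\[
 \hat u_c=2R-u_c,\qquad
 \hat u_j=R\quad(j\in H\cup\{g_\pm\}),\qquad
 \hat u_i=u_i\quad(i\in V).
\]

\emph{The clock.} Define $C$ and $y_j$ by
\[
 u_c=(1+\delta)R+C,\qquad u_j=(1+3\delta)R+\sigma_j\delta C+y_j,
\]
where $\sigma_j=0$ on $V$, $\sigma_j=1$ on $H$, and $\sigma_j=\pm2$
for $g_\pm$. Let $\Lambda=1+\delta/2$. Weak pair contacts with $0$,
$r$ and $c$ change the previous equations into
\[
 \hat C=-\mu C,\qquad
 \hat y_j=0\quad(j\in H\cup\{g_\pm\}),\qquad
 \hat y_i=\Lambda y_i\quad(i\in V),
\]
again up to $O(1)$. Start from $C=\delta R(0)/2$. For large $R(0)$,
the sign of $C(t)$ is $(-1)^t$ and $\delta R/4<|C|<\delta R$. As long
as
\begin{equation}
 |y_j|<\delta|C|/2\qquad\text{for all }j\in V\cup H\cup\{g_\pm\},
 \label{eq:small}
\end{equation}
the depths of the core lie in $[R,3R/2]$, in the order
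\begin{align*}
 &r<c<g_-<V<H<g_+ &&\text{at even times},\\
 &r<c<g_+<H<V<g_- &&\text{at odd times}.
\end{align*}

\emph{Feedback.} Put $U=y_\bullet-y_\circ$ and
$v_i=(y_i-y_\circ)/U$. For $j\in H$ and $i\in V$, a contact on
$\{j,i,g_-\}$ adds a multiple of $u_j-u_i$ to $\hat u_j$ at even
times, and acts on $g_-$ at odd times. The quantity $U\ell_j(v)$ is a
linear combination of the $y_i$, $i\in V$, with coefficients adding
up to zero. We can therefore choose weak contacts of this kind so
that
\[
 \hat y_j=\delta\,U\ell_j(v)+O(1)\qquad\text{at even times.}
\]
For each coordinate $i$, put contacts of strengths $-\delta\Lambda^2$
on $\{i,g_+\}\cup T_i$ and $\delta\Lambda^2$ on
$\{i,g_+\}\cup T'_i$. At even times they act on $g_+$. At odd times
they add $\delta\Lambda^2(\max_{T_i}y_j-\max_{T'_i}y_j)$ to
$\hat y_i$.

Start from $y_\bullet=A$ and $y_i=A(v_0)_i$, with all other $y_j$
equal to zero. Then $\hat U=\Lambda U+O(1)$, so
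$U(t)=[A+O(1)]\Lambda^t$. For even $t$ we obtain
$y_i(t+2)=\Lambda^2[y_i(t)+\delta^2U(t)f_i(v(t))]+O(1)$, and hence
\[
 v(t+2)=v(t)+\delta^2f(v(t))
 +O\!\left(\frac{1+\|v(t)\|_\infty}{U(t)}\right).
\]
Since $f$ is bounded, $\|v(t)\|_\infty=O(1+t)$, and the errors add up
to $O(1/A)$. Lemma~3 applies with $\epsilon=\delta^2$ when $A$ is
large.

We now verify Eq.~\eqref{eq:small} by induction. On $V\cup H$ we have
$y_j=O(A(1+t)\Lambda^t)$. As $\Lambda<\mu$, this is small enough once
$R(0)$ is large compared to $A$. Each feedback contact acting on a
gate contributes at most the modulus of its strength times
$5\delta|C|$. For small $\delta$ these moduli add up to less than
$1/20$, so Eq.~\eqref{eq:small} is preserved for the gates too.

\emph{The outcome.} Let $i$ be the word of the first coordinate, and
let
\[
 z=U\,(v_i-\tfrac12)=u_i-\tfrac12(u_\circ+u_\bullet).
\]
At even times $\hat z=\Lambda z+O(1)$. Lemma~3 thus gives $z\ge U/5$
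at all times if $M$ does not halt, and $z\le0$ at all large times if
it does. Apply Lemma~2, choosing the parameters in the order
$\delta$, $G$, $A$, $R(0)$, with $U/5\ge K$.

It remains to follow the twin. The two partitions with exponent $-1$
invert the ratio $\pi_0/\pi_{\bar0}$ exactly. The twin has no
contacts, and every word in contact with $0$ has depth at least $R$.
Eq.~\eqref{eq:word} therefore gives
$\hat u_{\bar0}=-u_{\bar0}+O(2^{-R})$. For large $R(0)$, the sequence
$(-1)^tu_{\bar0}(t)$ stays in $[1/2,3/2]$ and converges. This also
verifies, as part of the same induction, the hypothesis of
Eq.~\eqref{eq:trop}.

If $M$ halts, then $u_w\to-\infty$ while all other depths are bounded
below, so $p_t\to p^w$ by Lemma~1. Otherwise $\pi(t)$ concentrates on
$\{0,\bar0\}$, with different limits along even and odd
times.~$\blacksquare$

\section{The cube approximation}

We turn to $d=3$, where the free energy never
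increases~\cite{Pretti2005}. Let $\tow(0)=1$ and
$\tow(n+1)=2^{\tow(n)}$.

\medskip
\noindent{\bf Theorem 2 (non elementary convergence):} Let $d=3$.
From a Turing machine $M$ and an integer $n$ one can compute, in
elementary time, a model in the sense of Sec.~II and two compatible
distributions $p^0,p^w$, with disjoint supports and
$F[p^w]\le F[p^0]-1$, such that:
\begin{itemize}
\item[(a)] for $t\le\tow(n)$, the total variation distance between
$p_t$ and $p^0$ is at most $2^{-t}$;
\item[(b)] $p_t\to p^w$ if $M$ halts within $\tow(n)$ steps, and
$p_t\to p^0$ otherwise.
\end{itemize}

Taking a machine that halts at once, we see that the time needed to
approach the limit has no elementary bound in the size of the model.
Moreover, the halting question in (b) is complete for the class
\textsc{Tower} under elementary reductions, and cannot be solved in
elementary time~\cite{Schmitz2016}. So no algorithm finds the limit
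within total variation distance $1/3$ in elementary time, even if
convergence is promised.

We use a theorem of Mazzanti~\cite{Mazzanti2002}: every function on
the natural numbers that is computable in elementary time is a
composition of projections and of the operations $a+b$,
$a\monus b=(a-b)_+$, $\lfloor a/b\rfloor$ and $2^a$. Apply it to the
indicator of ``$M$ halts within $T$ steps'', and substitute
$T=\tow(n)$. We obtain a list of these operations, of length linear
in $n$ and in the length of $M$, which starts from 1, produces
$\tow(n)$ on the way, and ends with the answer. The core will execute
this list.

\medskip
\noindent{\bf Proof of Theorem 2:} \emph{Levels and triggers.} The
core is built in $J$ stages, where $J$ depends only on the list. Each
stage has at most seven nodes, on consecutive levels deeper than
those of the previous stages. Let $D=7J+1$. A node on level
$\ell\in\{1,\dots,D-1\}$ is a word of depth $(1+\ell/(2D))R+y$, and
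we identify it with its signal $y$. The levels do not overlap as long
as all signals satisfy $|y|<R/(4D)$.

Weak pair contacts with $0$ and $r$ give $\hat y=\lambda y+O(1)$, for
any rational \emph{rate} $\lambda$ within $2\delta$ of 1. Each level
also has a null node $o$, of rate $1-\delta$ and initial value 0, so
that $o=O(1)$. Let $y'$ and $z$ lie on a common level shallower than
that of $y$. Two opposite contacts, on $\{y,o,z\}$ and $\{y,y',z\}$,
add to $\hat y$ an \emph{input}
\begin{equation}
 k\,[\max(y',z)-\max(o,z)].
 \label{eq:input}
\end{equation}
Its modulus is always at most $|k|(|y'|+|o|)$. If $|z|>|y'|+|o|$, it
vanishes for $z>0$ and equals $ky'+O(1)$ for $z<0$.

Let $\Lambda_j=1+\delta(1-j/(2J))$ and $\epsilon=\delta/(12J)$. Stage
$j$ has an amplitude $A_j$. Its last node will be a \emph{trigger}
with some time $T\le\infty$, by which we mean
\[
 z(t)\ge\tfrac12A_j\Lambda_j^t\quad(t<T),\qquad
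 z(t)\le-\tfrac12A_j\Lambda_j^t\quad(t\ge T).
\]
We repeat this node, with the same inputs, on every deeper level. Our
estimates hold for all copies, since they hold for all errors.

In stage $j$, a node will either have rate at most $\Lambda_{j-1}$
and no input, or rate at most $\Lambda_j$ and at most three inputs.
In each input $|k|\le2\epsilon$, the node $y'$ belongs to the same
stage, and $z$ is an earlier trigger. Initial values are $O(A_j)$.
Since $6\epsilon=\Lambda_{j-1}-\Lambda_j$, all signals of the stage
are $O(A_j\Lambda_{j-1}^t)$. We take
$R(0)\gg A_1\gg\dots\gg A_J\gg1$, with sufficiently large constant
ratios. Then the levels never overlap, the hypotheses of Lemma~2 hold
for the last trigger, and every trigger dominates the signals that it
controls in Eq.~\eqref{eq:input}.

Within stage $j$, write $\Lambda=\Lambda_j$, $A=A_j$ and
$\bar y=y/\Lambda^t$. We say that a node of rate $\rho\Lambda$
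\emph{reads} $y'$ with gain $g$ during an interval $I$ if
\[
 \bar y(t+1)=\rho\,\bar y(t)+g\,\bar y'(t)\,\mathbf 1[t\in I]
 +O(\Lambda^{-t}).
\]
For $|g|\le\epsilon$ and earlier trigger times $T\le T'$, this takes
one input if $I=[T,\infty)$ and two if $I=[T,T')$. Note that the
errors are summable. The first stage is a single node of rate
$\Lambda$ and initial value $-A$, which is a trigger with time 0. The
other stages are of two kinds. They involve a large integer $Q$,
which does not affect their number.

\emph{Linear stages.} Let $\phi(t)=\sum_ic_i(t-T_i)_+$ have at most
three terms, with earlier trigger times $T_i$ and integers
$|c_i|\le Q$. Suppose that $\phi(t)\ge1$ exactly when $t\ge T$. Take
a node $y$ of rate $\Lambda$, with initial value $2QA/\epsilon$ and
no input. Then $\bar y(t)$ is within $O(\Lambda^{-t})$ of a constant
$2QA/\epsilon+O(1)$. Let $z$ have rate $\Lambda$ and initial value
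$A$, and let it read $y$ with gain $-\epsilon c_i/Q$ from each $T_i$
on. We obtain
\[
 \bar z(t)=A-[2A+O(1)]\,\phi(t)+O(1).
\]
As $\phi$ takes integer values, $z$ is a trigger with time $T$.

Call an integer $a\ge0$ \emph{available} if it is the difference
$T'-T$ of two finite trigger times. If $S\ge T'$ is a trigger time
and $0\le k\le Q$, the function
$\phi=(t-S)_+-k(t-T)_++k(t-T')_+$ yields the time
\begin{equation}
 S+ka+1 .
 \label{eq:delay}
\end{equation}
In particular 0 and 1 are available.

We always keep a trigger time $S$ that is known to be the latest so
far. Given available $a$ and $b$, Eq.~\eqref{eq:delay} yields $S+2$,
$T_1=S+a+1$, $T_1+1$, $T_2=S+b+1$, and the new latest time
$T_1+b+1$. The function $\phi=(t-T_1)_++(t-T_2)_+$ yields
$\min(T_1,T_2)+1$. Taking differences, $a+b$ and $a\monus b$ become
available.

\emph{Nonlinear stages.} Let $a,b\ge1$ and $c\ge0$ be available, with
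$b$ not dividing $a2^c$. We make $\lceil a2^c/b\rceil$ available. Let
$\rho_1=1-\delta$, let $\nu$ be the largest integer with
$\rho_1^\nu\ge1/2$, and let $\rho_2=1/(2\rho_1^\nu)\in(\rho_1,1]$.
For $Q\ge\nu$, Eq.~\eqref{eq:delay} yields a time $t_0\ge Q(a+c)$
later than $S$, the times
\begin{gather*}
 t_1=t_0+1,\qquad t_2=t_1+\nu c+1,\qquad t_3=t_2+c+1,\\
 t_4=t_3+b+1,\qquad t_5=t_4+a+1,
\end{gather*}
and their successors.

Take a node $y$ of rate $\Lambda_{j-1}$, with initial value $A$ and
no input, and put
\[
 E=\epsilon\,\bar y(t_0)\ge\tfrac12\epsilon A\,
 (\Lambda_{j-1}/\Lambda)^{t_0}.
\]
Five further nodes start from 0 and read with gain $\epsilon$, as
follows.
\begin{center}
\begin{tabular}{c|c|l|l}
node & rate & reads & result\\ \hline
$y_0$ & $\Lambda$ & $y$ at $t_0$ &
 $\bar y_0(t)=E+O(1)$ for $t>t_0$\\
$y_1$ & $\rho_1\Lambda$ & $y_0$ at $t_1$ &
 $\bar y_1(t_2)=\epsilon E\rho_1^{\nu c}+O(1)$\\
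$y_2$ & $\rho_2\Lambda$ & $y_1$ at $t_2$ &
 $\bar y_2(t_3)=\epsilon^2E2^{-c}+O(1)$\\
$y_3$ & $\Lambda$ & $y_2$ at $t_3$ &
 $\bar y_3(t)=\epsilon^3E2^{-c}+O(1)$ for $t>t_3$\\
$y_4$ & $\Lambda$ & $y_3$ for $t_3<t<t_4$ &
 $\bar y_4(t)=\epsilon^4E2^{-c}b+O(b)$ for $t\ge t_4$
\end{tabular}
\end{center}
The last node $z$ has rate $\Lambda$ and initial value $A$. It reads
$y_0$ with gain $\epsilon^5$ for $t_4<t<t_5$, and $y_4$ with gain
$-\epsilon$ for $t\ge t_5$. Then $\bar z(t)\ge A-O(1)$ for
$t\le t_5$, and for $k\ge0$
\[
 \bar z(t_5+k)=\epsilon^5E2^{-c}\,(a2^c-bk)+O(A+a+bk).
\]
Let $N=|a2^c-bk|\ge1$. The error is $O(Aa2^cN)$, with a constant
independent of $Q$. The modulus of the main term is at least
$\tfrac12\epsilon^6A(\Lambda_{j-1}/\Lambda)^{Q(a+c)}2^{-c}N$. Since
$a4^c\le4^{a+c}$, one choice of $Q$ makes it exceed the error by at
least $A$, for all $a,b,c,k$. Thus $z$ is a trigger with time
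$t_5+\lceil a2^c/b\rceil$, which is the new latest time.

\emph{Execution of the list.} The remaining operations follow from
\[
 \left\lfloor\frac ab\right\rfloor
 =\left\lceil\frac{2a+1}{2b}\right\rceil-1\quad(b\ge1),\qquad
 2^c=\left\lceil\frac{2^c}{3}\right\rceil
 +\left\lceil\frac{2^{c+1}}{3}\right\rceil-1 .
\]
The convention $\lfloor a/0\rfloor=0$ is covered by evaluating
$\lfloor a/(b+e)\rfloor\monus(2a\monus\lfloor2a/(1+e)\rfloor)$, with
$e=1\monus b$. So each operation takes a bounded number of stages,
and these can be built without knowing the values of the operands.

At the end the answer $a\in\{0,1\}$ is available, and the latest time
satisfies $S\ge\tow(n)$. Produce the times $S+1$ and $S+a+1$, and
apply a linear stage with $\phi=(t-S-1)_+-(t-S-a-1)_+$. The resulting
trigger has time $S+2$ if $a=1$, and time $\infty$ if $a=0$.

Apply Lemma~2 to this trigger, with $A_J\ge2K$, and then Lemma~1. Up
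to the trigger time, $1-\pi_0(t)\le|W|\,2^{-R(t)}\le2^{-t}$ for large
$R(0)$. If that time is finite, then $\pi_w\to1$. Also
$F[p^0]-F[p^w]=G\ge1$. Finally, $|W|$, $1/\delta$, $Q$ and $G$ can be
taken polynomial in $J$, and the amplitudes and denominators
exponential in a polynomial of $J$. The whole construction therefore
takes elementary time.~$\blacksquare$

\section{Conclusions}

We have examined the natural iteration on both sides of Pretti's
condition, for hypercube approximations of translation invariant
models with hard constraints. For $d\ge4$ oscillating models exist,
in agreement with his conjecture, and no algorithm can separate them
from the convergent ones. For $d=3$ the free energy decreases, but
this gives no elementary bound on the waiting time. The iterates can
agree with a limit candidate to a tower of digits, and later move to
a state with disjoint support.

Our proofs use forbidden configurations, large sets of site states
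and exact iteration. They say nothing about the Ising model, or about
runs in finite precision. We do not know whether the theorems persist
for everywhere finite Hamiltonians, whether convergence from all
initial distributions is also undecidable, or whether the limit is
computable under the allocation condition.

\begin{thebibliography}{99}

\bibitem{Kikuchi1951} R. Kikuchi, Phys. Rev. {\bf 81}, 988 (1951).

\bibitem{An1988} G. An, J. Stat. Phys. {\bf 52}, 727 (1988).

\bibitem{Pelizzola2005} A. Pelizzola, J. Phys. A {\bf 38}, R309
(2005).

\bibitem{Kikuchi1974} R. Kikuchi, J. Chem. Phys. {\bf 60}, 1071
(1974).

\bibitem{Pretti2005} M. Pretti, \emph{On the convergence of Kikuchi's
natural iteration method}, J. Stat. Phys. {\bf 119}, 659 (2005);
arXiv:cond-mat/0404654.

\bibitem{Yuille2002} A. L. Yuille, Neural Comput. {\bf 14}, 1691
(2002).

\bibitem{Heskes2003} T. Heskes, K. Albers, and H. Kappen,
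\emph{Approximate inference and constrained optimization}, Proc. UAI
(2003); arXiv:1212.2480.

\bibitem{Chen2024} H. Chen, J. Li, and A. M.-C. So, \emph{Spurious
stationarity and hardness results for Bregman proximal-type
algorithms}, arXiv:2404.08073.

\bibitem{Anagnostides2026} I. Anagnostides, I. Panageas, N. Patris,
and T. Sandholm, \emph{(Doubly) exponential lower bounds for follow
the regularized leader in potential games}, arXiv:2601.23248.

\bibitem{Chatziafratis2019} V. Chatziafratis, T. Roughgarden, and
J. R. Wang, \emph{On the computational power of online gradient
descent}, arXiv:1807.01280.

\bibitem{Moore1990} C. Moore, Phys. Rev. Lett. {\bf 64}, 2354 (1990).

\bibitem{Koiran1994} P. Koiran, M. Cosnard, and M. Garzon, Theor.
Comput. Sci. {\bf 132}, 113 (1994).

\bibitem{Andrade2023} G. P. Andrade, R. Frongillo, and G. Piliouras,
\emph{No-regret learning in games is Turing complete}, Proc. ACM EC
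(2023).

\bibitem{Ito1987} M. Ito, A. Saito, and T. Nishizeki, \emph{Secret
sharing scheme realizing general access structure}, Proc. IEEE
Globecom (1987).

\bibitem{Ibinson2007} B. Ibinson, N. Linden, and A. Winter, Commun.
Math. Phys. {\bf 269}, 223 (2007).

\bibitem{Minsky1967} M. Minsky, \emph{Computation: Finite and
Infinite Machines} (Prentice-Hall, 1967).

\bibitem{Branicky1995} M. S. Branicky, Theor. Comput. Sci. {\bf 138},
67 (1995).

\bibitem{Schmitz2016} S. Schmitz, \emph{Complexity hierarchies beyond
elementary}, ACM Trans. Comput. Theory {\bf 8}, 3 (2016);
arXiv:1312.5686.

\bibitem{Mazzanti2002} S. Mazzanti, \emph{Plain bases for classes of
primitive recursive functions}, Math. Log. Q. {\bf 48}, 93 (2002).

\end{thebibliography}

\end{document}
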